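# Dimension-Free Coordinate Acceleration under Componentwise $(H_0,H_1)$-Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated coordinate methods for $(H_0,H_1)$-smooth objectives charge every coordinate for the entire optimality gap. We show that this is unnecessary when the curvature comes from $m$ components with their own coordinate sensitivities $a_{ji}$, as in generalized linear models and sums of exponentials. A single-loop method reaches expected accuracy $\varepsilon$ from initial gap $\Delta_0$ in $O(r\sqrt{H_0/\varepsilon}+r\sqrt{H_1}\log(2\Delta_0/\varepsilon))$ passes over the coordinates, plus an additive polylogarithmic term. Here $r^2=\max_j\sum_i a_{ji}^2(x_i^*-x_i^0)^2$. The previous bound has the maximum inside the sum, which can cost a factor $\sqrt d$ in dimension $d$. For uniformly sampled zero-respecting methods, the first term is optimal up to a constant and the second up to logarithms.

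The method penalizes each component's curvature relative to its running maximum. The same idea solves box–simplex games in time $O(\mathrm{nnz}\cdot\max_j\|a_j\|_2\log(2m)/\varepsilon)$ plus a nearly linear term, where $\mathrm{nnz}$ counts the nonzero matrix entries. This replaces the $\ell_1$ row norm in the bounds of Sherman and of Jambulapati and Tian by the $\ell_2$ row norm.

## 1 Introduction

Poisson regression, duals of entropy-regularized linear programs, and exponential penalties all have unbounded curvature. Their curvature is instead controlled by the gap $F(x):=f(x)-f^*$, through the $(H_0,H_1)$-smoothness condition $\|\nabla^2f(x)\|\le H_0+H_1F(x)$. Lobanov (2026) proved that this condition permits acceleration, with full gradients and with sampled coordinates.

These objectives have more structure than that condition records. Their coordinate curvature satisfies
$$
\partial_{ii}f(x)\le\sum_{j=1}^m a_{ji}^2\psi_j(x),\qquad \sum_{j=1}^m\psi_j(x)\le H_0+H_1F(x),
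$$
where $\psi_j$ is the curvature contributed by one observation or constraint. The gap bounds the total, but the total can move between components during a run.

Constants fixed in advance must allow each coordinate to meet all of the curvature in its most sensitive component. Take $x^0=0$ and uniform sampling. Even after the best rescaling of the variables, the radius in Lobanov's bound is then the first of the two quantities
$$
\bar r=\Big(\sum_i\max_j a_{ji}^2(x_i^*)^2\Big)^{1/2},\qquad
r=\Big(\max_j\sum_i a_{ji}^2(x_i^*)^2\Big)^{1/2}.
$$
The second would suffice if the distribution of curvature were known and never changed. The difference can be large. If each component depends on two variables with unit sensitivities and $x^*=(1,\dots,1)$, then $\bar r=\sqrt d$ and $r=\sqrt2$.

> *Can acceleration cope with curvature that moves between components at the price of curvature that stays in place?*

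We show that it can, with only a constant-factor loss in the two leading terms.

The difficulty is that a metric which follows the curvature must change, and these changes disturb the accelerated potential. A metric built from the running maxima of the components' curvatures only grows, which is easy to analyze. But the sum of those maxima could greatly exceed the total curvature at any one time. We add a smooth penalty that stores energy as a component approaches its running maximum. Raising the maximum releases enough of this energy to pay for the larger metric.

## 2 Related Work and Main Contributions

**Table 1.** Arithmetic cost in passes over the data, with additive polylogarithmic terms omitted. The parameter $\omega\le1$ is defined in Section 6.

| Problem | Reference | Passes |
|---|---|---|
| Generalized linear models | Lobanov (2026) | $O(\bar r\sqrt{H_0/\varepsilon}+\bar r\sqrt{H_1}\log(2\Delta_0/\varepsilon))$ |
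| | **Theorem 1** | $O(r\sqrt{H_0/\varepsilon}+r\sqrt{H_1}\log(2\Delta_0/\varepsilon))$ |
| Box–simplex games | Jambulapati and Tian (2023) | $O(\max_j\lVert a_j\rVert_1\log(2m)/\varepsilon)$ |
| | **Corollary 4** | $O(\max_j\lVert a_j\rVert_2\log(2m)/\varepsilon)$ |
| Packing programs | Allen-Zhu and Orecchia (2019); Diakonikolas and Kornowski (2026) | $\widetilde O(1/\varepsilon)$ |
| | **Theorem 3** | $O(\sqrt\omega\log(2m)/\varepsilon)$ |

**Coordinate methods under gap-dependent smoothness.** Lobanov (2026) and Podlipnova et al. (2026) use bounds of the form $\partial_{ii}f\le H_{0,i}+H_{1,i}F$. For sums of exponentials, Podlipnova et al. show that $H_{1,i}$ must scale with $\max_ja_{ji}^2$. They identify the resulting loss as the price of fixing constants before sampling, and leave its removal open. Theorem 1 avoids these constants while keeping a fixed sampling distribution.

**Acceleration in $\ell_\infty$ geometry.** Black-box smoothness in $\ell_\infty$ does not permit dimension-free acceleration (Guzmán and Nemirovski, 2015). Sherman (2017) bypassed this obstacle for bilinear games with area convexity and a diagonal metric weighted by the rows. Jambulapati and Tian (2023) removed a logarithm, and Chen, Graur and Sidford (2025) treated constrained versions. These bounds involve $\ell_1$ row sums.

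Sidford and Tian (2018) are closest in spirit. They apply coordinate descent to $\ell_\infty$ regression and sample according to the current coordinate curvature. Their bounds involve the $\ell_1$ row norm and the largest column sparsity. Variance-reduced methods on the Euclidean ball (Carmon et al., 2019; 2020) involve $\ell_2$ row norms, together with the dimensions or the largest row and column sparsity. Such bounds can match ours on regular matrices, for example dense square ones. We know of no earlier result giving the bound of Corollary 4 for all matrices.

**Sources of the techniques.** We use the following known tools.

- The coordinate step and its feasibility argument come from Fercoq and Richtárik (2015) and Qu and Richtárik (2016).
- Growing a diagonal metric at fixed momentum comes from adaptive dual averaging (Duchi et al., 2011; Ene et al., 2021).
- Confining each variable according to the largest entry of its column follows Allen-Zhu and Orecchia (2019).
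- The sparse representation of iterates follows Lee and Sidford (2013).
- Reducing the smoothing during a coordinate method appears in Alacaoglu et al. (2017).

To our knowledge, the penalty on running maxima is new.

## 3 Problem Setup

We minimize $f$ over $X=\prod_{i=1}^dX_i$, starting from $x^0=0$. Each $X_i$ is $\mathbb R$, $[0,\infty)$, or a compact interval containing $0$. Coordinates of the first two types are called *unbounded*.

**Assumption 1 (Convexity).** The function $f:\mathbb R^d\to\mathbb R$ is convex and $C^2$, and has a minimizer $x^*$ over $X$. We write $f^*=f(x^*)$.

**Assumption 2 (Componentwise $(H_0,H_1)$-smoothness).** There are a matrix $A=(a_{ji})\in\mathbb R^{m\times d}$, constants $H_0>0$ and $H_1\ge0$, and convex $C^2$ functions $\psi_j:\mathbb R^d\to(0,\infty)$ such that
$$
\partial_{ii}f\le\sum_ja_{ji}^2\psi_j\quad\text{and}\quad\partial_{ii}\psi_j\le H_1a_{ji}^2\psi_j\quad\text{on }\mathbb R^d,
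\qquad
\sum_j\psi_j\le H_0+H_1F\quad\text{on }X.
$$

The method knows $A$ and can evaluate $\partial_if$, $\psi_j$ and $\partial_i\psi_j$. We assume that $A$ has no zero row or column. Its rows are $a_j$, and it has $\mathrm{nnz}$ nonzero entries.

**Example 1 (One component).** A convex $C^2$ function with $\|\nabla^2f\|\le H_0+H_1F$ on $X=\mathbb R^d$ satisfies Assumption 2 with $m=1$, $a_{1i}=1$ and $\psi_1=H_0+H_1F$.

**Example 2 (Sums of losses).** Let $f=\sum_jf_j$, where each $f_j\ge0$ is convex and $C^2$, and $\partial_{ii}f_j\le a_{ji}^2(h_j+H_1f_j)$ with $h_j>0$. Take $\psi_j=h_j+H_1f_j$ and $H_0\ge\sum_jh_j+H_1f^*$.

**Example 3 (Sums of exponentials).** Let $f(x)=\langle c,x\rangle+\mu\sum_jE_j(x)$, where $\mu>0$ and $E_j(x)=e^{(\langle a_j,x\rangle-b_j)/\mu}$. Take
$$
\psi_j=E_j/\mu,\qquad H_1=2/\mu^2,\qquad H_0=\frac{2\log2}{\mu}\sum_jE_j(x^*).
$$
The derivative conditions are immediate. For the last condition we use $e^s\le2\log2+2(e^s-1-s)$, as in Podlipnova et al. (2026). Apply it at $s=\langle a_j,x-x^*\rangle/\mu$, multiply by $E_j(x^*)/\mu$, and sum over $j$. The resulting Bregman divergence of $f$ is at most $F(x)$ by optimality of $x^*$.

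The sum $\sum_jE_j(x^*)$ is often known. It is the mean response in Poisson regression with an intercept, and it is $1$ for entropy-regularized programs over the simplex.

**The radius.** Put $\delta_i=|x_i^*|$ for unbounded coordinates, and let $\delta_i$ be the length of $X_i$ otherwise. Fix sampling probabilities $p_i>0$, with minimum $p_{\min}$. The method receives $R>0$ such that
$$
R^2\ge\max_j\sum_i\frac{a_{ji}^2\delta_i^2}{p_i^2}. \tag{1}
$$
For uniform sampling we write $R=dr$, where $r^2\ge\max_j\sum_ia_{ji}^2\delta_i^2$. This radius is invariant under rescaling of the variables.

**Arithmetic model.** A problem has *linear structure* if $f(x)=\langle c,x\rangle+\sum_jf_j(x)$ and both $f_j$ and $\psi_j$ depend only on $\langle a_j,x\rangle$. We count real arithmetic operations and evaluations of these scalar functions and their derivatives at unit cost.

## 4 Accelerated Algorithm

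Define
$$
\rho_i=\frac{Rp_i}{\max_j|a_{ji}|},\qquad V_i=X_i\cap[-\rho_i,\rho_i],\qquad P_j=\sum_{i:\,a_{ji}\ne0}p_i,\qquad \bar c=\sum_jP_j .
$$
By (1), $\delta_i\le\rho_i$, so $x_i^*\in V_i$. The number $\bar c$ is the expected sparsity of a sampled column. Let $n_j$ be the power of two in $(1/(2P_j),1/P_j]$.

The algorithm works with a scaled objective $\phi_k$ and scaled curvatures $t_{j,k}$, which we call *loads*. A weight $w_j$ tracks the running maximum of load $j$. The penalized objective and the target metric are
$$
\ell_k(x;w)=\phi_k(x)+\sum_jS\big(t_{j,k}(x),w_j\big),\qquad S(t,w)=\frac{t^2}{t+w},\qquad
Q_i(w)=\frac{\sum_ja_{ji}^2w_j}{4p_i^2R^2}.
$$

**Algorithm 1: Accelerated Coordinate Method with Running Maxima**

**Input:** $p$, $R$, iteration budget $N$, cap $W$, and sequences $\theta_k$, $\phi_k$, $t_{j,k}$.

1. Set $x=v=0$, $w_j=\max\{t_{j,0}(0),1/m\}$ and $D_i=Q_i(w)$.
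2. For $k=0,\dots,N-1$:
   - **Drift.** Set $y=(1-\theta_k)x+\theta_kv$.
   - **Coordinate step.** Sample $i\sim p$ and put $\gamma=\theta_k/p_i$. Let $v_i^+$ be the projection of $v_i-\gamma\,\partial_i\ell_{k+1}(y;w)/D_i$ onto $V_i$. Set $x\gets y+\gamma(v_i^+-v_i)e_i$, and then $v_i\gets v_i^+$.
   - **Raise.** Inspect every row $j$ for which $a_{ji}\neq0$ or $n_j$ divides $k+1$. If $t_{j,k+1}(x)>2w_j$, set $w_j\gets t_{j,k+1}(x)$.
   - **Abort.** If $\|w\|_1>W$, return $x^0$.
   - **Refresh.** For every coordinate $l$ with $Q_l(w)>2D_l$, multiply $v_l$ by $D_l/Q_l(w)$ if $l$ is unbounded. In either case, set $D_l\gets Q_l(w)$.
3. Return $x$.

Only derivatives of $\phi_k$ are used, so its additive constant need not be known. Throughout, for given $0<\varepsilon\le\Delta_0$, we set
$$
W=\frac{256\Delta_0}{\varepsilon},\qquad\Lambda=\log_2(mW)\ge8,\qquad\alpha_0=\frac1{\Delta_0},\qquad\alpha_{k+1}=\frac{\alpha_k}{1-\theta_k}. \tag{2}
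$$

**Theorem 1 (Coordinate complexity).** *Suppose Assumptions 1 and 2 and (1) hold, and $F(0)\le\Delta_0$. Choose*
$$
\frac1{\theta_k}=\frac{\Lambda}{p_{\min}}+16R\sqrt{H_1}+64R\sqrt{\frac{H_0}{\varepsilon}}\,(\varepsilon\alpha_k)^{1/4},
\qquad\phi_k=\alpha_kF,\qquad t_{j,k}=\beta_k\psi_j,
$$
*where $\beta_k=256R^2\theta_{k-1}^2\alpha_k$ and $\theta_{-1}=\theta_0$. Let $N$ be the first index with $\alpha_N\ge8/\varepsilon$. Then Algorithm 1 returns $x_{\rm out}\in X$ with $\mathbb E F(x_{\rm out})\le\varepsilon$, and*
$$
\boxed{\,N\le512R\sqrt{\frac{H_0}{\varepsilon}}+\Big(16R\sqrt{H_1}+\frac{\Lambda}{p_{\min}}\Big)\log\frac{10\Delta_0}{\varepsilon}.\,}
$$
*Each iteration uses one partial derivative of $f$. Under linear structure, the expected arithmetic cost is $O(N\bar c+\Lambda\,\mathrm{nnz})$. For uniform sampling this is*
$$
O\Big(\mathrm{nnz}\cdot\Big[r\sqrt{H_0/\varepsilon}+\big(r\sqrt{H_1}+\Lambda\big)\log\frac{2\Delta_0}{\varepsilon}\Big]\Big).
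$$

In Example 1, the two leading terms are those of Lobanov's uniform coordinate theorem. For general $m$, Assumption 2 supplies the constants $H_0\max_ja_{ji}^2$ and $H_1\max_ja_{ji}^2$ to his analysis. These lead to $\bar r$ in place of $r$.

**Proof sketch.** The potential is the sum of $\ell_k$, the term $\|w\|_1/4$, and a distance term in the metric $D$. The usual accelerated argument controls the drift and the coordinate step. Raising $w_j$ lowers the penalty by at least the increase of $\|w\|_1/4$. Refreshing can only lower the distance term. By (1), the distance term is at least $-\|w\|_1/8$, however the weight is distributed among the rows. This is where the maximum moves outside the sum. Appendix A gives the full proof.

## 5 Lower Bounds

**Method class.** We extend the coordinate class of Lobanov (2026) to our oracle. At each iteration, an index $i$ is drawn uniformly and independently of the past. The method may evaluate $\partial_if$ and all $\partial_i\psi_j$, as well as any function values. Coordinate $i$ becomes *revealed* if one of these derivatives is nonzero. Query points and the output must vanish on unrevealed coordinates. We call such methods *uniformly sampled and zero-respecting*. The method of Theorem 1 with uniform $p$ is one of them.

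**Theorem 2 (Lower bound).** *Fix $H_0,H_1,r,\varepsilon>0$, and put*
$$
z=\varepsilon H_1/H_0,\qquad s=\operatorname{arcosh}(1+2z),\qquad T=\lfloor r\sqrt{H_1}/(3s)\rfloor .
$$
*Suppose $1\le T<d$. There is an unconstrained instance satisfying Assumptions 1 and 2, with $\max_j\sum_ia_{ji}^2(x_i^*)^2\le r^2$ and $F(0)=\Delta_0:=4\varepsilon(1+z)$, on which every method in this class needs*
$$
N\ge\frac{dr}{6}\max\Big\{\frac12\sqrt{\frac{H_0}{\varepsilon}},\ \frac{\sqrt{H_1}}{\log(\Delta_0/\varepsilon)}\Big\}
$$
*iterations to reach expected gap $\varepsilon$.*

The proof is in Appendix B. For $z=1$ and $d=T+1$, Theorems 1 and 2 both give order $d^2$. On the same instance, Lobanov's non-uniform bound has order at least $d^{5/2}$ for every valid choice of his constants.

## 6 Extension to Linear Programs

Consider minimizing $\langle c,x\rangle$ over $x\in X$ subject to $Ax\le b$. Define
$$
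G(x)=\langle c,x\rangle+\max_j\big(\langle a_j,x\rangle-b_j\big)_+ .
$$
We assume that $G$ has a minimizer $x^*$ over $X$ with $Ax^*\le b$, and write $G^*=G(x^*)$. This holds for every feasible system when $c=0$. It also holds when the program has an optimal multiplier of $\ell_1$ norm at most one, which can be arranged by scaling $c$.

**Theorem 3 (Linear programs).** *Suppose (1) holds and $\Delta_0\ge\max\{G(0)-G^*,\max_j(-b_j),\varepsilon\}$. Put $\eta=1/\log(64m)$ and choose*
$$
\frac1{\theta_k}=\frac{\Lambda}{p_{\min}}+16R\alpha_k,\qquad
\phi_k(x)=\eta\alpha_k\langle c,x-x^*\rangle,\qquad
t_{j,k}(x)=\frac1m e^{\alpha_k(\langle a_j,x\rangle-b_j)}.
$$
*Let $N$ be the first index with $\alpha_N\ge10/(\eta\varepsilon)$. Then Algorithm 1 returns $x_{\rm out}\in X$ with $\mathbb E G(x_{\rm out})-G^*\le\varepsilon$, and*
$$
\boxed{\,N\le\frac{192R\log(64m)}{\varepsilon}+\frac{\Lambda^2}{p_{\min}}.\,}
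$$
*The expected arithmetic cost is $O(N\bar c+\Lambda\,\mathrm{nnz})$. For uniform sampling this is $O(\mathrm{nnz}\,[r\log(2m)/\varepsilon+\Lambda^2])$.*

For example, consider a feasible packing system $Bx\le\mathbf 1$, $\langle q,x\rangle\ge1$, $x\ge0$, with nonnegative data. Scale a solution so that $\langle q,x^*\rangle=1$. If every term $B_{ji}x_i^*$ and $q_ix_i^*$ is at most $\omega$, we may take $r=\sqrt\omega$. The choice $\omega=1$ is always valid and recovers the known width-independent time $\widetilde O(\mathrm{nnz}/\varepsilon)$. When some solution spreads each constraint over many variables, the leading term improves by the factor $\sqrt\omega$.

**Corollary 4 (Box–simplex games).** *For arbitrary $A,b,c$, let*
$$
\Gamma(x)=\langle c,x\rangle+\max_j(\langle a_j,x\rangle-b_j),\qquad L=\max_j\|a_j\|_2 .
$$
*A point $x\in[-1,1]^d$ with $\mathbb E\Gamma(x)\le\min_{[-1,1]^d}\Gamma+\varepsilon$ can be computed in expected time*
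$$
\boxed{\,O\Big((\mathrm{nnz}+m+d)\Big[\frac{L\log(2m)}{\varepsilon}+\log^2(2md)\Big]\Big).\,}
$$

This includes box-constrained $\ell_\infty$ regression. If the rows have $k$ entries of comparable size, the leading term is smaller than that of Jambulapati and Tian (2023, Theorem 1) by a factor of order $\sqrt k$.

## 7 Discussion and Future Work

The improvement uses access to the components $\psi_j$. This access is free under linear structure, but Lobanov's methods need only derivatives of $f$ and have a smaller additive term. His $H_0$-term can also be smaller when the Hessian diagonal at the solution is known. Our method needs only a bound on the total curvature there.

Algorithm 1 is randomized and sequential, and returns a primal solution. The methods of Sherman and of Jambulapati and Tian are deterministic and parallel, and also return a dual solution. Theorem 2 concerns a restricted class of methods and is not a lower bound on running time. We have not run numerical experiments.

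Two questions remain. For bounded coordinates, can the interval length in (1) be replaced by $|x_i^*|$? Can the sampling distribution that minimizes (1) be learned during the run?

## 8 Conclusion

Under componentwise $(H_0,H_1)$-smoothness, the movement of curvature between components costs only a constant factor in the leading terms of the accelerated rate. This removes a loss of up to $\sqrt d$ from the coordinate guarantees. The same method solves linear programs and box–simplex games at a rate governed by Euclidean row norms.

# Appendix

## A Missing Proofs: The Upper Bounds

We prove one result about Algorithm 1 and then specialize it. Write $x_k$ for the value of $x$ after $k$ coordinate steps, and $y_k$ for the point $y$ of iteration $k$. The definition of $\rho_i$ gives
$$
|a_{ji}|\rho_i\le Rp_i,\qquad\sum_i|a_{ji}|\rho_i\le RP_j. \tag{3}
$$

Let the functions $\phi_k$ and $t_{j,k}>0$ be convex and $C^2$ on $\mathbb R^d$, and put $\kappa_k=1/(16R\theta_k)$. We require the following conditions for $0\le k<N$.

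**(C1) Steps.** The sequence $\theta_k>0$ is nonincreasing, and $\theta_0\le p_{\min}/\Lambda$.

**(C2) Curvature.** On $\mathbb R^d$,
$$
\partial_{ii}\phi_{k+1}\le\kappa_k^2\sum_ja_{ji}^2t_{j,k+1},\qquad\partial_{ii}t_{j,k+1}\le\kappa_k^2a_{ji}^2t_{j,k+1}.
$$

**(C3) Drift.** If $|x_i|\le2\rho_i$ and $|v_i|\le\rho_i$ for all $i$, then
$$
t_{j,k+1}\big((1-\theta_k)x+\theta_kv\big)\le e^{P_j/2}\,t_{j,k}(x).
$$

**(C4) Comparison.** There are numbers $\sigma_{j,k}\ge0$ such that, for $x\in X$ and $\tilde x=(1-\theta_k)x+\theta_kx^*$,
$$
\phi_{k+1}(\tilde x)\le\phi_k(x),\qquad t_{j,k+1}(\tilde x)\le t_{j,k}(x)+\sigma_{j,k}.
$$

**(C5) Normalization.** $\phi_0(0)\le1$, $\ \sum_jt_{j,0}(0)\le3$, and $\sum_{k<N}\sum_j\sigma_{j,k}\le1/2$.

**Theorem 5 (Unified guarantee).** *Assume (1) and (C1)–(C5). Let $\tau\le N$ be the number of coordinate steps performed, and let $w$ be the final weights. Then $x_\tau\in X$, $\ t_{j,\tau}(x_\tau)\le4w_j$ for every $j$, and*
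$$
\mathbb E\big[\phi_\tau(x_\tau)+\tfrac18\|w\|_1\big]\le4 .
$$

We need one elementary fact.

**Lemma 6.** *Let $\kappa\ge0$. If $h:\mathbb R\to(0,\infty)$ is $C^2$ and $h''\le\kappa^2h$, then $|h'|\le\kappa h$.*

*Proof.* By symmetry, suppose $h'(s_0)>\kappa h(s_0)$. Put $q=(h')^2-\kappa^2h^2$, so that $q(s_0)>0$. Let $(s_1,s_0]$ be the maximal interval ending at $s_0$ on which $h'>0$. On it, $q'=2h'(h''-\kappa^2h)\le0$, and hence $h'\ge\sqrt{q(s_0)}$. Continuity forces $s_1=-\infty$. Then $h(s)\to-\infty$ as $s\to-\infty$, a contradiction. ∎

### A.1 Proof of Theorem 5

**Step 1: The iterates are feasible and bounded.** We claim that $x_k\in X$ and $|x_{k,i}|\le2\rho_i$.

Fix $i$. We always have $v_i\in V_i$, because $V_i$ is an interval containing $0$. Before an abort, every weight lies in $[1/m,W]$, so $Q_i(w)$ grows by a factor of at most $mW$. Each refresh more than doubles $D_i$. Thus coordinate $i$ is refreshed at most $\Lambda$ times.

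Put $\gamma_k=\theta_k/p_i\le1/\Lambda$. We show by induction that, at the start of iteration $k$,
$$
x_i=\gamma_kv_i+(1-\gamma_k)u+\zeta,\qquad u\in V_i. \tag{4}
$$
Here $\zeta=0$ for a bounded coordinate. For an unbounded coordinate refreshed $n$ times, $\zeta\in X_i$ and $|\zeta|\le n\rho_i/\Lambda$.

Initially all terms vanish. Set $v_i^+=v_i$ if $i$ is not sampled. After the coordinate step, the new value of $x_i$ is
$$
(1-\theta_k)x_i+\theta_kv_i+\gamma_k(v_i^+-v_i)
=\gamma_kv_i^++(1-\gamma_k)\big[\theta_kv_i+(1-\theta_k)u\big]+(1-\theta_k)\zeta,
$$
which has the form (4).

A refresh of an unbounded coordinate replaces $v_i^+$ by $\lambda v_i^+$ with $0<\lambda<1$. We compensate by adding $\gamma_k(1-\lambda)v_i^+$ to $\zeta$. This number lies in the convex cone $X_i$ and has absolute value at most $\rho_i/\Lambda$. Finally, passing to $\gamma_{k+1}\le\gamma_k$ replaces $u$ by a convex combination of $u$ and the current $v_i$. This proves (4) and the claim.

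**Step 2: The weights dominate the loads.** We claim that, with the weights held at the start of iteration $k$,
$$
t_{j,k+1}\le4w_j\quad\text{on the segment }[y_k,x_{k+1}],\text{ for every }j. \tag{5}
$$
By (C2) and Lemma 6,
$$
|\partial_i\log t_{j,k+1}|\le\kappa_k|a_{ji}|. \tag{6}
$$

Let $k'\le k$ be the last index for which row $j$ was inspected at $x_{k'}$, or let $k'=0$ if there is none. Then $t_{j,k'}(x_{k'})\le2w_j$. The periodic inspections ensure that $k+1-k'\le n_j\le1/P_j$.

In iterations $k',\dots,k-1$, the sampled coordinate lies outside the support of row $j$. By (6), those coordinate steps do not change its load. Step 1 allows us to apply (C3) to each drift, so
$$
t_{j,k+1}(y_k)\le2e^{1/2}w_j .
$$
The current coordinate step has length at most $2\theta_k\rho_i/p_i$. By (3) and (6), it changes the logarithm of the load by at most $2\kappa_k\theta_kR=1/8$. Since $2e^{5/8}<4$, we obtain (5). The weights never decrease, so the load bound in the theorem follows as well.

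**Step 3: The metric dominates the curvature.** For $t\ge0$ and $w>0$,
$$
S_t=1-\frac{w^2}{(t+w)^2}\in[0,1],\qquad S_{tt}=\frac{2w^2}{(t+w)^3}\ge0,\qquad tS_{tt}\le1.
$$
Thus $S$ is convex and nondecreasing in $t$, and $\ell_{k+1}(\cdot\,;w)$ is convex.

At the start of each iteration, $Q_i(w)/2\le D_i\le Q_i(w)$. On $[y_k,x_{k+1}]$, conditions (C2), (5) and (6) give
$$
\begin{aligned}
\partial_{ii}\ell_{k+1}
&=\partial_{ii}\phi_{k+1}+\sum_j\big[S_t\,\partial_{ii}t_{j,k+1}+S_{tt}\,(\partial_it_{j,k+1})^2\big]\\
&\le3\kappa_k^2\sum_ja_{ji}^2t_{j,k+1}
\le48\kappa_k^2R^2p_i^2Q_i(w)
\le\frac{96}{256}\cdot\frac{p_i^2D_i}{\theta_k^2}
\le\frac{D_i}{\gamma^2},
\end{aligned} \tag{7}
$$
where $i$ is the sampled coordinate and $\gamma=\theta_k/p_i$.

**Step 4: The potential.** Define
$$
\Psi=\frac12\sum_iD_i\big[(v_i-x_i^*)^2-\delta_i^2\big],\qquad
\Phi_k=\ell_k(x_k;w)+\tfrac14\|w\|_1+\Psi .
$$
The variables $v,w,D$ are taken at the start of iteration $k$, or at termination if $k=\tau$. We always have $D_i\le Q_i(w)$, so (1) gives
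$$
\Psi\ge-\frac1{8R^2}\sum_jw_j\sum_i\frac{a_{ji}^2\delta_i^2}{p_i^2}\ge-\tfrac18\|w\|_1 .
$$
Since $S\ge0$,
$$
\Phi_k\ge\phi_k(x_k)+\tfrac18\|w\|_1. \tag{8}
$$
Initially $\Psi\le0$, $\|w\|_1\le4$, and $S(t_{j,0}(0),w_j)\le t_{j,0}(0)/2$. Hence (C5) gives $\Phi_0\le1+\frac32+1=\frac72$.

**Step 5: Raising and refreshing do not increase the potential.** Suppose $w_j$ is raised to the current load $t>w_j$. The penalty decreases by
$$
S(t,w_j)-S(t,t)=\frac{t(t-w_j)}{2(t+w_j)}\ge\frac{t-w_j}{4}.
$$
This covers the increase of $\frac14\|w\|_1$, and $\Psi$ is unchanged.

A refresh changes only $\Psi$. For a bounded coordinate, $(v_i-x_i^*)^2\le\delta_i^2$, so increasing $D_i$ cannot increase $\Psi$. For an unbounded coordinate, its term in $\Psi$ equals
$$
\frac{(D_iv_i)^2}{2D_i}-(D_iv_i)\,x_i^* .
$$
The refresh preserves $D_iv_i$ and increases $D_i$, so this term cannot increase either.

**Step 6: The accelerated step.** Write $\ell=\ell_{k+1}(\cdot\,;w)$, with the weights held at the start of iteration $k$, and let $g=\nabla\ell(y_k)$. By (7),
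$$
\ell(x_{k+1})\le\ell(y_k)+\gamma g_i(v_i^+-v_i)+\frac{D_i}2(v_i^+-v_i)^2 .
$$
Since $x_i^*\in V_i$, the optimality condition for the projection gives
$$
\gamma g_i(v_i^+-x_i^*)\le\frac{D_i}2\big[(v_i-x_i^*)^2-(v_i^+-x_i^*)^2-(v_i^+-v_i)^2\big].
$$
Add these inequalities and apply Step 5:
$$
\Phi_{k+1}\le\ell(y_k)+\frac{\theta_k}{p_i}g_i(x_i^*-v_i)+\tfrac14\|w\|_1+\Psi .
$$
On the right, $v,w,\Psi$ have their values from the start of the iteration.

Condition on the past and average over $i\sim p$. The first two terms become
$$
\ell(y_k)+\theta_k\langle g,x^*-v\rangle
\le\ell\big((1-\theta_k)x_k+\theta_kx^*\big)
\le\ell_k(x_k;w)+\sum_j\sigma_{j,k}.
$$
The first inequality is convexity. The second uses (C4) and $0\le S_t\le1$. Therefore, on $\{\tau>k\}$,
$$
\mathbb E[\Phi_{k+1}\mid\text{past}]\le\Phi_k+\sum_j\sigma_{j,k}.
$$
The event $\{\tau>k\}$ is determined by the past, and the sample space is finite. Summing over $k$ gives $\mathbb E\Phi_\tau\le\frac72+\frac12=4$. Now apply (8). ∎

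### A.2 Arithmetic Cost

Assume linear structure, or the setting of Theorem 3. Represent the iterate as $x=v+u/\alpha_k$, and store $v$, $u$, $Av$ and $Au$. By (2), $y=v+u/\alpha_{k+1}$, so the drift costs $O(1)$. Any load can also be evaluated in $O(1)$ time. The remaining costs are as follows.

- **Coordinate steps.** Sampling takes $O(1)$ time with an alias table. The derivative, the update and the inspection of the rows in column $i$ take time proportional to that column's sparsity. The expected total is $O(N\bar c)$.
- **Periodic inspections.** There are at most $\sum_jN/n_j\le2N\bar c$ of them. Grouping rows by the power of two $n_j$ gives amortized $O(1)$ scheduling overhead per iteration.
- **Raises.** Each weight is raised at most $\Lambda+1$ times. A raise updates $\|w\|_1$ and the numbers $Q_i(w)$ in its row, and flags the coordinates that need refreshing. The total is $O(\Lambda\,\mathrm{nnz})$.
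- **Refreshes.** Each coordinate is refreshed at most $\Lambda$ times. A refresh changes $v_i$, adjusts $u_i$ to keep $x$ fixed, and updates $Av$ and $Au$ along one column. The total is $O(\Lambda\,\mathrm{nnz})$.

Including initialization, the expected cost is $O(N\bar c+\Lambda\,\mathrm{nnz})$. For uniform sampling, $\bar c=\mathrm{nnz}/d$.

### A.3 Proof of Theorem 1

**1. Verification of the conditions.** The sequence $\alpha_k$ increases, so (C1) holds and $\theta_k\le1/8$. Condition (C2) follows from Assumption 2, because $\alpha_{k+1}/\beta_{k+1}=\kappa_k^2$ and $H_1\le\kappa_k^2$.

Since $\theta_k\le\theta_{k-1}$,
$$
(1-\theta_k)\beta_{k+1}=256R^2\theta_k^2\alpha_k\le\beta_k. \tag{9}
$$
Convexity now gives (C4) with $\sigma_{j,k}=\theta_k\beta_{k+1}\psi_j(x^*)$.

For (C3), inequality (9) gives $\beta_{k+1}/\beta_k\le e^{2\theta_k}\le e^{P_j/4}$. Lemma 6 gives $|\partial_i\log\psi_j|\le\sqrt{H_1}|a_{ji}|$. By (3), a drift therefore changes $\log\psi_j$ by at most $3\theta_k\sqrt{H_1}RP_j\le3P_j/16$. The two exponents sum to less than $P_j/2$.

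For (C5), put $z_k=\varepsilon\alpha_k$. Then $z_0\le1$, $z_{k+1}/z_k\le8/7$ and $z_N<10$. The choice of $\theta_k$ implies
$$
256R^2H_0\theta_k^2\le\frac{\varepsilon}{16\sqrt{z_k}},\qquad256R^2H_1\theta_k^2\le1.
$$
We have $\phi_0(0)\le1$, and
$$
\sum_jt_{j,0}(0)\le\beta_0(H_0+H_1\Delta_0)\le\frac{\sqrt{z_0}}{16}+1\le3 .
$$
Using $\sum_j\psi_j(x^*)\le H_0$ and $\theta_k\alpha_{k+1}=\alpha_{k+1}-\alpha_k$, we also obtain
$$
\sum_{k<N}\sum_j\sigma_{j,k}\le\frac1{16}\sum_{k<N}\frac{z_{k+1}-z_k}{\sqrt{z_k}}
\le\frac{1+\sqrt{8/7}}{16}\sum_{k<N}\big(\sqrt{z_{k+1}}-\sqrt{z_k}\big)<\frac12 .
$$

**2. Accuracy.** Theorem 5 gives $\mathbb E[\alpha_\tau F(x_\tau)+\|w\|_1/8]\le4$, and both terms are nonnegative. Runs that do not abort contribute at most $4/\alpha_N\le\varepsilon/2$ to the expected gap. An abort has probability at most $32/W$, so it contributes at most $32\Delta_0/W=\varepsilon/8$.

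**3. Iteration count.** Write $1/\theta_k=M+M_0z_k^{1/4}$, where $M=\Lambda/p_{\min}+16R\sqrt{H_1}$ and $M_0=64R\sqrt{H_0/\varepsilon}$. Since $\theta_k\le\log(z_{k+1}/z_k)$,
$$
N=\sum_{k<N}\theta_k\big(M+M_0z_k^{1/4}\big)\le\int_{z_0}^{10}\big(M+M_0z^{1/4}\big)\frac{dz}z\le M\log\frac{10\Delta_0}{\varepsilon}+8M_0 .
$$
The arithmetic cost follows from Appendix A.2. ∎

### A.4 Proof of Theorem 3

**1. Verification of the conditions.** Condition (C1) holds because $\alpha_k$ increases. Also,
$$
\theta_k\alpha_{k+1}=\frac{\alpha_k}{1/\theta_k-1}\le\frac1{16R}.
$$
Hence $\alpha_{k+1}\le\kappa_k$, which gives (C2). For any $x$ and $v$,
$$
t_{j,k+1}\big((1-\theta_k)x+\theta_kv\big)=t_{j,k}(x)\exp\big(\theta_k\alpha_{k+1}(\langle a_j,v\rangle-b_j)\big).
$$
Taking $v=x^*$ gives the load inequality in (C4) with $\sigma_{j,k}=0$. The inequality for $\phi_k$ holds with equality.

If $|v_i|\le\rho_i$ for all $i$, then (3) gives $\langle a_j,v\rangle-b_j\le\langle a_j,v-x^*\rangle\le2RP_j$. This proves (C3). Finally, $\phi_0(0)=-\eta\alpha_0G^*\le\eta\alpha_0(G(0)-G^*)\le1$ and $\sum_jt_{j,0}(0)\le e$. This proves (C5).

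**2. Accuracy.** Let $\nu=\max_j(\langle a_j,x_\tau\rangle-b_j)_+$. If $\nu>0$, the load bound in Theorem 5 gives
$$
\alpha_\tau\nu\le\log(4m\|w\|_1)=\log(64m)+\log\frac{\|w\|_1}{16}\le\frac1\eta+\frac{\|w\|_1}{16}.
$$
The resulting bound also holds when $\nu=0$. We have $\phi_\tau(x_\tau)=\eta\alpha_\tau(G(x_\tau)-G^*-\nu)$ and $\eta\le1$. Theorem 5 therefore gives
$$
\mathbb E\Big[\eta\alpha_\tau\big(G(x_\tau)-G^*\big)+\frac{\|w\|_1}{16}\Big]\le5 .
$$
Both terms are nonnegative. Runs that do not abort contribute at most $5/(\eta\alpha_N)\le\varepsilon/2$ to the expected gap. Aborted runs contribute at most $80\Delta_0/W<\varepsilon/2$.

**3. Iteration count.** We have $\alpha_N\le12/(\eta\varepsilon)$, and so $\alpha_N/\alpha_0\le mW$. As in Appendix A.3,
$$
N\le\int_{\alpha_0}^{\alpha_N}\Big(\frac{\Lambda}{p_{\min}}+16R\alpha\Big)\frac{d\alpha}\alpha\le\frac{\Lambda^2}{p_{\min}}+\frac{192R}{\eta\varepsilon}.
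$$
The arithmetic cost follows from Appendix A.2. ∎

### A.5 Proof of Corollary 4

**1. Preprocessing.** If $|c_i|\ge\max_j|a_{ji}|$, then $\Gamma$ is monotone in $x_i$, and we fix $x_i$ at the better endpoint. If no variable remains, we are done. Otherwise, no remaining column is zero and $|c_i|\le L$ for every remaining $i$.

Add a common constant to the $b_j$ so that $\max_j(-b_j-\|a_j\|_1)=0$. Let $k_j$ be the sparsity of row $j$, and let $l_j\ge0$ be the least integer with $4^{l_j}\ge k_j$. On the box,
$$
\max_j(\langle a_j,x\rangle-b_j)\ge0,\qquad\langle a_j,x\rangle-b_j\le2\|a_j\|_1\le2^{l_j+1}L. \tag{10}
$$

**2. A linear program.** Introduce variables $s_l\in[0,2^{l+1}L]$ for $0\le l\le\max_jl_j$, and consider
$$
\min\ \langle c,x\rangle+\sum_ls_l\qquad\text{subject to}\qquad\langle a_j,x\rangle-\sum_{l\le l_j}s_l\le b_j\quad\text{for all }j .
$$
Its penalized objective satisfies $G(x,s)\ge\Gamma(x)$.

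Conversely, let $x^*$ minimize $\Gamma$. Fill $s_0,s_1,\dots$ in order until their sum equals $\max_j(\langle a_j,x^*\rangle-b_j)$, which is possible by (10). For each $j$, either $\sum_{l\le l_j}s_l$ is the whole sum or $s_{l_j}$ is full. In both cases constraint $j$ holds. This feasible point has $G=\Gamma(x^*)$, so it minimizes $G$. Thus Theorem 3 applies, and its guarantee for $G$ implies the same guarantee for $\Gamma$.

**3. Sampling and cost.** Sample each $x_i$ with probability $1/Z$ and each $s_l$ with probability $4^l/Z$, where $Z$ is the normalizing constant. The right side of (1) is at most
$$
Z^2L^2\Big(4+\sum_{l\ge0}\frac{4^{l+1}}{16^l}\Big)\le(4ZL)^2,
$$
so we take $R=4ZL$. Since $4^{l_j}\le4\max\{k_j,1\}$, we have $\bar c=O((\mathrm{nnz}+m)/Z)$. The enlarged matrix has $O(\mathrm{nnz}+m)$ nonzero entries, and $p_{\min}=1/Z$.

Finally, $G(0)=\max_j(-b_j)_+\le L\sqrt d$ and $G^*\ge-dL$. We may therefore take $\Delta_0=\max\{2dL,\varepsilon\}$, which gives $\Lambda^2=O(\log^2(2md)+L/\varepsilon)$. Substituting into Theorem 3 proves the corollary. ∎

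## B Proof of the Lower Bound

We use the zero-chain and counting argument of Lobanov (2026), with one hyperbolic cosine for each link of the chain.

**1. Construction.** Put $u=2sT/\sqrt{H_1}\le2r/3$, and define
$$
\psi_0(x)=\frac{H_0}2\cosh\frac{\sqrt{H_1}(x_1-u)}T,\qquad
\psi_j(x)=\frac{H_0}{2T}\cosh\big(\sqrt{H_1}(x_{j+1}-x_j)\big)\quad(1\le j\le T).
$$
Let $f=H_1^{-1}\sum_{j=0}^T\psi_j$. Take $a_{01}=1/T$, and $a_{j,j+1}=1$, $a_{jj}=-1$ for $1\le j\le T$. To avoid zero columns, put $a_{0i}=1$ for $i>T+1$. All other entries are zero.

The point $x^*$ whose first $T+1$ coordinates equal $u$, and whose other coordinates vanish, is a minimizer. Its value is $f^*=H_0/H_1$. The derivative conditions of Assumption 2 follow by differentiation, and $\sum_j\psi_j=H_0+H_1F$. Moreover,
$$
\max_j\sum_ia_{ji}^2(x_i^*)^2\le2u^2\le r^2,\qquad F(0)=\frac{H_0}{2H_1}(\cosh2s-1)=4\varepsilon(1+z).
$$

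**2. The last coordinate is needed.** Suppose $x_{T+1}=0$. With weights $\frac12,\frac1{2T},\dots,\frac1{2T}$, the arguments of the hyperbolic cosines have mean $-\sqrt{H_1}u/(2T)=-s$. Jensen's inequality gives
$$
F(x)\ge\frac{H_0}{H_1}(\cosh s-1)=2\varepsilon .
$$

**3. Counting.** Let $J_k$ be the largest revealed index after $k$ iterations, or $0$ if there is none. At a point supported on the first $J_k$ coordinates, the partial derivatives of $f$ and of every $\psi_j$ vanish beyond coordinate $J_k+1$. Thus $J_k$ increases by at most one, with conditional probability at most $1/d$. Hence $\mathbb EJ_N\le N/d$, and Markov's inequality gives
$$
\mathbb EF(x_{\rm out})\ge2\varepsilon\Big(1-\frac{N}{d(T+1)}\Big).
$$
Expected gap at most $\varepsilon$ therefore requires $N\ge d(T+1)/2\ge dr\sqrt{H_1}/(6s)$. From $\cosh s=1+2z$ we have $s\le2\sqrt z$ and $s\le\log(2+4z)\le\log(\Delta_0/\varepsilon)$. This proves Theorem 2. ∎

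**Comparison with fixed coordinate constants.** Take $z=1$ and $d=T+1$. Then $r\sqrt{H_1}=r\sqrt{H_0/\varepsilon}=\Theta(d)$, so Theorems 1 and 2 both give order $d^2$. For every $i$, the ratio $\partial_{ii}f/F$ tends to $H_1$ as $x_i\to\infty$ with the other coordinates fixed. Any valid gap-dependent constant therefore satisfies $H_{1,i}=\Omega(H_1)$. The term $\|x^*\|_2\sum_i\sqrt{H_{1,i}}$ in Lobanov's non-uniform bound is consequently $\Omega(d^{5/2})$.
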